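\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}

\title{A Simplex Method for Budget-Constrained 0/1 Polytopes:\\ One Budget Is Polynomial, Two Are Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a pivoting rule for minimizing a linear function over an arbitrary 0/1 polytope in $\R^d$ subject to one \emph{budget constraint} with arbitrary real coefficients. From any vertex, the rule reaches an optimum along $\Oh(d^{11}\log^8 d)$ improving edges. The bound is independent of the costs, the usage fees, the budget, and the number of facets. It therefore covers the budget-constrained relaxations of matching, spanning tree, matroid intersection, and unit-capacity flow problems at once. We then show that one budget is the exact limit: with two budgets, every improving path to an optimum may need $2^{\Omega(d)}$ edges, whatever the pivoting rule. The diameter is still polynomial for two budgets and can be exponential for four.
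\end{abstract}

\section{Introduction}

In this paper, we determine how budget constraints affect the length of simplex paths on 0/1 polytopes. We are given a polytope $P\subseteq\R^d$ with vertices in $\{0,1\}^d$, costs $c$, usage fees $b$, and a budget $B$. The task is to find a cheapest point of $P$ whose total usage fee is at most $B$. If $P$ is a flow polytope, this is the budget-constrained minimum cost flow problem with unit capacities. Other choices of $P$ give the relaxations behind the approximation algorithms for budgeted spanning trees, matchings, and matroid intersection (Ravi and Goemans, 1996; Berger et al., 2011; Grandoni et al., 2014).

Without a budget, simplex paths on 0/1 polytopes are well understood. The argument of Naddef (1989) gives an improving path of at most $d$ edges from any vertex to an optimum. De Loera et al.\ (2022) and Black et al.\ (2021) give natural rules that follow a strongly polynomial number of edges. Degenerate pivots are treated in recent work of Black et al.\ (2026) and Sanit\`a (2026). Kleinschmidt and Onn (1992) extended Naddef's diameter bound to lattice polytopes, but their paths need not be improving, and Black (2026) constructs lattice polytopes on which improving paths must be long.

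Simplex methods for a single budget have been developed mainly for network flows, by Glover et al.\ (1978), \c{C}al{\i}\c{s}kan (2011), and Holzhauser et al.\ (2016). The last of these papers is our starting point. For $n$ nodes and $m$ edges, it bounds the number of non-degenerate pivots by $\Oh(nm\,\mathcal{UB}\log(m\,\mathcal{CUB}))$, where $\mathcal C$, $\mathcal U$, and $\mathcal B$ bound the costs, capacities, and usage fees. The factor $\mathcal B$ remains for unit capacities, since the budget hyperplane can pass very close to vertices of $P$ and create very short edges. The general bounds of Kitahara and Mizuno (2013) and Dadush and H\"ahnle (2016) likewise depend on quantities that the budget can make exponentially large. Linear diameter bounds are known for flow polytopes without a budget (Borgwardt et al., 2018) and for hyperplane sections of the cube (cf.\ De Loera and Kim, 2013). Finding a \emph{shortest} simplex path is NP-hard already for the cube with one budget (Black and Steiner, 2026).

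We show that one budget leaves polynomially short simplex paths on \emph{every} 0/1 polytope, and that an explicit deterministic rule finds them (Theorem~\ref{thm:one}). For two budgets, no such rule exists because the short paths themselves may fail to exist (Theorem~\ref{thm:two}). We are not aware of an earlier polynomial bound for one budget or an earlier superpolynomial lower bound for two. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\begin{tabular}{c|l|l}
Budgets & Shortest improving path to an optimum & Diameter\\\hline
0 & at most $d$ (Naddef, 1989) & at most $d$ (Naddef, 1989)\\
1 & $\Oh(d^{11}\log^8 d)$ (Theorem~\ref{thm:one}) & at most $2d+2$\\
2 & $2^{\Omega(d)}$ (Theorem~\ref{thm:two}) & $\Oh(d^{11}\log^8 d)$ (Corollary~\ref{cor:diam})\\
3 & $2^{\Omega(d)}$ & open\\
$\ge 4$ & $2^{\Omega(d)}$ & $2^{\Omega(d)}$ (Corollary~\ref{cor:three})
\end{tabular}
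\caption{Worst-case behavior of 0/1 polytopes in $\R^d$ with additional linear inequalities.}
\label{tab}
\end{table}

Our rule is a variant of the shadow vertex rule of Gass and Saaty (1955). Its auxiliary objective penalizes the distance from facets of the unit cube, an idea familiar from geometric scaling (Schulz and Weismantel, 2002) and from Black et al.\ (2021). The new ingredient is to raise the penalties of the currently tight facets slightly before every pivot. A pivot that leaves such a facet may then still be extremely short, but it must change either the penalty or its multiplier by a noticeable \emph{factor} (Lemma~\ref{lem:key}). A lemma of Goemans (cf.\ Radzik, 1992) limits how often this can happen. Our lower bound derives a monotone example from what is essentially an unbounded one, an idea used by Todd (1980) and Black (2026).

Throughout, we count edges, that is, non-degenerate pivots. We do not bound the number of degenerate basis exchanges, which depends on the inequality description of $P$.

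\section{Notation and Definitions}

Let $P\subseteq\R^d$, $d\ge2$, be a polytope with vertices in $\{0,1\}^d$, and let $b,c\in\R^d$ and $B\in\R$. We consider the linear program
\begin{equation}\label{eq:lp}
\min\{c^Tx : x\in Q\},\qquad Q:=\{x\in P: b^Tx\le B\}.
\end{equation}
We assume that $Q\neq\emptyset$ and denote the optimal value by $c^*$. The \emph{gap} of $x\in Q$ is $\gamma(x):=c^Tx-c^*$. A \emph{pivot} moves from a vertex to an \emph{improving neighbor}, that is, to an adjacent vertex of strictly smaller cost. A sequence of pivots is an \emph{improving path}.

We speak of \emph{integral data} if $b$, $c$, and $B$ are integral. In this case, $\mathcal B,\mathcal C\ge2$ bound the absolute values of the entries of $b$ and $c$, and $L:=\log_2(d\,\mathcal{BC})$.

We use the following standard description of the faces of $Q$. Let $F$ be a face of $Q$ and let $F'$ be the smallest face of $P$ containing it. Then either $\dim F'=\dim F$, or $\dim F'=\dim F+1$, the function $b^Tx$ is not constant on $F'$, and $F=\{x\in F':b^Tx=B\}$.

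The \emph{slacks} of a point $x$ are its distances from the $2d$ facets of the unit cube:
\[
\xi_j(x):=x_j,\qquad \xi_{d+j}(x):=1-x_j\qquad(j=1,\dots,d).
\]
On $Q$, they are non-negative and sum to $d$. The set $Z(x):=\{i:\xi_i(x)=0\}$ of \emph{tight} indices has at most $d$ elements.

A basic budget-constrained flow is integral except on a single cycle (cf.\ Holzhauser et al., 2016, Corollary~1). The next lemma is the form of this fact that holds for all 0/1 polytopes.

\begin{lemma}\label{lem:vertex}
\begin{enumerate}
\item[(a)] Distinct vertices $v,v'$ of $Q$ satisfy $Z(v)\ne Z(v')$.
\item[(b)] At each vertex of $Q$, at most $d$ slacks lie in $(0,\frac12)$, and these slacks are all equal.
\end{enumerate}
\end{lemma}

\begin{proof}
A vertex $v$ of $Q$ is either a vertex of $P$ or the unique point with $b^Tv=B$ in the relative interior of an edge $pq$ of $P$.

For (a), note that $Z(v)$ determines the smallest face $C$ of the cube that contains $v$. In the first case, $C=\{v\}$. In the second case, $p$ and $q$ differ exactly in the fractional coordinates of $v$, so the midpoint of $pq$ is the center of $C$. This point lies in the relative interior of only one face of $P$. Hence, $C$ determines the edge $pq$ and thus $v$.

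For (b), write $v=(1-t)p+tq$ with $p,q\in\{0,1\}^d$ and $0\le t\le\frac12$. Every slack lies in $\{0,t,1-t,1\}$, and at most one of $\xi_j(v)$ and $\xi_{d+j}(v)$ is smaller than $\frac12$.
\end{proof}

To obtain bounds that do not depend on the data, we count orders of magnitude. For a finite set $X$ of positive reals, let
\[
\nu(X):=|\{\lfloor\log_2x\rfloor: x\in X\}|
\]
be its number of \emph{scales}. The set $X/Y$ of all quotients satisfies $\nu(X/Y)\le2\nu(X)\nu(Y)$. Moreover, if every element of $X$ lies in $[\alpha y,\beta y]$ for some $y\in Y$, where $0<\alpha\le\beta$, then
\begin{equation}\label{eq:thicken}
\nu(X)\le(\log_2(\beta/\alpha)+3)\,\nu(Y).
\end{equation}
The following lemma is due to Goemans (cf.\ Radzik, 1992). We include its short proof.

\begin{lemma}\label{lem:goemans}
For $a\in\R^D$ and an integer $K\ge1$, the non-zero values $|a^Tz|$ with $z\in\Z^D$ and $\|z\|_\infty\le K$ have $\Oh(D\log(2DK))$ scales.
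\end{lemma}

\begin{proof}
Choose one value from every second scale. This gives vectors $z_1,\dots,z_s$ with $a^Tz_i\ge2a^Tz_{i+1}$ and $a^Tz_s>0$, where $s$ is at least half the number of scales. Hence, the system $(z_i-2z_{i+1})^Tw\ge0$ for $i<s$, $z_s^Tw=1$, has a solution $w$. By Cramer's rule, it has one with $\|w\|_\infty\le D!\,(3K)^D$. Thus, $2^{s-1}\le z_1^Tw\le DK\cdot D!\,(3K)^D$.
\end{proof}

For a vertex $v$ of $Q$, let $n_v(x):=\sum_{i\in Z(v)}\xi_i(x)$. We need three sets of positive numbers:
\begin{itemize}
\item the set $S$ of positive slacks at vertices of $Q$;
\item the set $G$ of positive gaps of vertices of $Q$;
\item the set $R$ of \emph{rates} $c^T(v-v')/n_v(v')$, where $v'$ is an improving neighbor of $v$ with $n_v(v')>0$.
\end{itemize}

\begin{lemma}\label{lem:scales}
We have $\nu(S)=\Oh(d^2\log^2d)$ and $\nu(G),\nu(R)=\Oh(d^3\log^2d)$. For integral data, all three sets lie in an interval $[2^{-\Oh(L)},2^{\Oh(L)}]$.
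\end{lemma}

\begin{proof}
Let $\bar b:=(-B,b)$, $\bar c:=(-c^*,c)$, and $\bar x:=(1,x)$. Let $X_b$, $X_c$, and $X_{cb}$ be the sets of non-zero values of
\[
|\bar b^Tz|,\qquad|\bar c^Tg|,\qquad\text{and}\qquad|(\bar c^Tg)(\bar b^Tg')-(\bar c^Tg')(\bar b^Tg)|,
\]
respectively, where $z\in\Z^{d+1}$, $\|z\|_\infty\le2d$, and $g,g'\in\{0,\pm1\}^{d+1}$. The third expression is the absolute value of a linear function of the matrix $gg'^T-g'g^T$. Lemma~\ref{lem:goemans} therefore gives $\nu(X_b),\nu(X_c)=\Oh(d\log d)$ and $\nu(X_{cb})=\Oh(d^2\log d)$.

A vertex of $Q$ in the relative interior of an edge $pq$ of $P$ equals
\[
\frac{(\bar b^T\bar q)\,p-(\bar b^T\bar p)\,q}{\bar b^T(\bar q-\bar p)}.
\]
Hence, $S\subseteq\{1\}\cup X_b/X_b$ and $G\subseteq X_c\cup X_{cb}/X_b$.

For the rates, write $n_v(v')=\eta^T(v'-v)$ with $\eta\in\{0,\pm1\}^d$. The rate equals $|c^Te|/|\eta^Te|$ for any direction vector $e$ of the edge $vv'$. If this edge lies in an edge of $P$, we can take $e\in\{0,\pm1\}^d$, and the rate is in $X_c/\{1,\dots,d\}$. Otherwise, the edge is the intersection of the budget hyperplane with a two-dimensional face of $P$. Let $g,g'\in\{0,\pm1\}^d$ span the directions of that face. We can take $e=(b^Tg')g-(b^Tg)g'$. Then $|c^Te|\in X_{cb}$ and
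\[
|\eta^Te|=\big|b^T\big((\eta^Tg)g'-(\eta^Tg')g\big)\big|\in X_b .
\]
The three bounds on the numbers of scales follow.

For integral data, the coordinates of each vertex of $Q$ have a common denominator of at most $d\mathcal B$. All elements of $S$, $G$, and $R$ are thus quotients of positive integers of size $2^{\Oh(L)}$.
\end{proof}

\section{Simplex Pivots}

The rule maintains a \emph{weight} $y_i\ge0$ for each of the $2d$ slacks and a \emph{multiplier} $\omega>0$. We say that $(\omega,y)$ \emph{certifies} a vertex $v$ if $v$ minimizes the penalized cost
\[
c^Tx+\omega\,y^T\xi(x)
\]
over $Q$. The rule has one parameter, an integer $M\ge2d$, which is fixed in Lemma~\ref{lem:phase}. It works in \emph{phases}, each of which starts at the vertex where the previous one ended.

\paragraph{Start of a phase.}
As long as the current vertex $v$ has an improving neighbor $v'$ with $Z(v')\supseteq Z(v)$, we pivot to such a neighbor. By Lemma~\ref{lem:vertex}(a), the set of tight indices grows strictly each time, so there are at most $d$ such pivots. Let $v_0$ be the vertex reached. It is optimal on the face $\{x\in Q:n_{v_0}(x)=0\}$. Let $y^0$ be the characteristic vector of $Z(v_0)$, and let $\Phi_0:=(y^0)^T\xi(v_0)=0$. Every vertex outside this face has a positive penalty, so $(\omega_0,y^0)$ certifies $v_0$ for a sufficiently large $\omega_0$. The value $\omega_0$ is needed only in the analysis.

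\paragraph{Iteration $k=1,2,\dots$ of a phase.}
\begin{enumerate}
\item If $v_{k-1}$ has no improving neighbor, it is optimal, and the method stops.
\item Raise the weights of the tight indices:
\[
y^k_i:=\begin{cases}\max\{y^{k-1}_i,1\}+\frac1M&\text{if }i\in Z(v_{k-1}),\\[2pt] y^{k-1}_i&\text{otherwise.}\end{cases}
\]
\item Pivot to an improving neighbor $v_k$ of $v_{k-1}$ that maximizes
\begin{equation}\label{eq:ratio}
\frac{c^Tv_{k-1}-c^Tv_k}{(y^k)^T\xi(v_k)-\Phi_{k-1}} .
\end{equation}
Let $\omega_k$ be the maximum value, and let $\Phi_k:=(y^k)^T\xi(v_k)$.
\item If $\Phi_k\ge\frac12$, the phase ends.
\end{enumerate}

The rule inspects only the edges at the current vertex and needs no information about the optimum. At a non-degenerate vertex, \eqref{eq:ratio} is the ratio of two reduced costs, as in the ordinary shadow vertex rule. By induction on $k$, every non-zero entry of $y^k$ lies in $[1,1+k/M]$. In particular,
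\begin{equation}\label{eq:weights}
y_i^k\in\{0\}\cup[1,2]\qquad\text{for all $i$ and all }k\le M.
\end{equation}
We write $\Delta_k:=\Phi_k-\Phi_{k-1}$. The next lemma shows that the pivots are well defined and maintain a certificate.

\begin{lemma}\label{lem:pivot}
Suppose that iteration $k$ performs a pivot. Then the denominator in \eqref{eq:ratio} is positive for every improving neighbor, the pair $(\omega_k,y^k)$ certifies $v_k$, and
\begin{equation}\label{eq:step}
0<\omega_k\le\omega_{k-1},\qquad\Delta_k>0,\qquad c^Tv_{k-1}-c^Tv_k=\omega_k\Delta_k .
\end{equation}
\end{lemma}

\begin{proof}
By induction, $(\omega_{k-1},y^{k-1})$ certifies $v_{k-1}$. Step~2 does not change the penalty of $v_{k-1}$ and does not decrease the penalty of any point of $Q$. Hence, $(y^k)^T\xi(v_{k-1})=\Phi_{k-1}$, and $(\omega_{k-1},y^k)$ certifies $v_{k-1}$. For every neighbor $v'$ of $v_{k-1}$, the inequality
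\begin{equation}\label{eq:local}
c^Tv_{k-1}-c^Tv'\le\omega\,\big((y^k)^T\xi(v')-\Phi_{k-1}\big)
\end{equation}
therefore holds with $\omega=\omega_{k-1}$. If $v'$ is improving, this shows that its denominator is positive and that its ratio is at most $\omega_{k-1}$. This proves \eqref{eq:step}.

Inequality \eqref{eq:local} also holds with $\omega=\omega_k$. For improving neighbors, this follows from the definition of $\omega_k$. For all other neighbors, the inequality holds at $\omega=0$ and at $\omega=\omega_{k-1}$, and hence in between. Thus, $(\omega_k,y^k)$ certifies $v_{k-1}$. It also certifies $v_k$, which has the same penalized cost.
\end{proof}

\section{Optimality Conditions}

We use the certificates in two ways. First, a comparison with an optimal vertex shows that a completed phase closes a fixed fraction of the gap.

\begin{lemma}\label{lem:gap}
If a phase ends in Step~4 of an iteration $k\le M$, then
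\[
\gamma(v_k)\le\Big(1-\frac1{4d+1}\Big)\gamma(v_0).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:step},
\[
\gamma(v_0)-\gamma(v_k)=\sum_{j=1}^k\omega_j\Delta_j\ge\omega_k\Phi_k\ge\frac{\omega_k}2 .
\]
Let $x^*$ be optimal. Since $(\omega_k,y^k)$ certifies $v_k$, and since the slacks sum to $d$, we obtain from \eqref{eq:weights} that
\[
\gamma(v_k)\le\omega_k\,(y^k)^T\xi(x^*)\le2d\,\omega_k .
\]
Together, these inequalities give $\gamma(v_k)\le4d\,(\gamma(v_0)-\gamma(v_k))$, which is the claim.
\end{proof}

Second, we compare two consecutive certificates. Let
\[
a_k:=|Z(v_{k-1})\setminus Z(v_k)|
\]
be the number of facets of the cube that are left in iteration $k$. We call the iteration \emph{opening} if $a_k\ge1$. The following inequality is the core of the analysis. Its left-hand side involves only relative changes, so it is unaffected by the length of the edge.

\begin{lemma}\label{lem:key}
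Let $k\le M$ be an opening iteration with $\Phi_k<\frac12$. Then
\begin{equation}\label{eq:key}
\Big(1-\frac{\Phi_{k-1}}{\Phi_k}\Big)\Big(1-\frac{\omega_k}{\omega_{k-1}}\Big)\ge\frac{a_k}{2dM}.
\end{equation}
Moreover, $\Phi_k\in[t,2dt]$ for some $t\in S$, and $\omega_k\in[\rho/(2d),M\rho]$ for some $\rho\in R$.
\end{lemma}

\begin{proof}
Consider an index $i$ with $y_i^k>0$ and $\xi_i(v_k)>0$. Since $y^k_i\ge1$ and $\Phi_k<\frac12$, we have $\xi_i(v_k)<\frac12$. By Lemma~\ref{lem:vertex}(b), there are at most $d$ such indices, and their slacks have a common value $t\in S$. The $a_k$ indices in $Z(v_{k-1})\setminus Z(v_k)$ are among them. With $n_k:=n_{v_{k-1}}(v_k)$, it follows from \eqref{eq:weights} that
\begin{equation}\label{eq:small}
t\le a_kt=n_k\le\Phi_k\le2dt .
\end{equation}

Step~2 raises the weight of every index in $Z(v_{k-1})$ by at least $1/M$. Hence,
\[
(y^{k-1})^T\xi(v_k)\le\Phi_k-\frac{n_k}M .
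\]
Since $(\omega_{k-1},y^{k-1})$ certifies $v_{k-1}$, we obtain
\[
\omega_k\Delta_k=c^Tv_{k-1}-c^Tv_k\le\omega_{k-1}\big((y^{k-1})^T\xi(v_k)-\Phi_{k-1}\big)\le\omega_{k-1}\Big(\Delta_k-\frac{n_k}M\Big).
\]
Rearranging gives
\begin{equation}\label{eq:product}
\Delta_k\Big(1-\frac{\omega_k}{\omega_{k-1}}\Big)\ge\frac{n_k}M .
\end{equation}
By \eqref{eq:small}, we have $n_k/\Phi_k\ge a_k/(2d)$. Dividing \eqref{eq:product} by $\Phi_k$ thus proves \eqref{eq:key}.

Finally, $\rho:=(c^Tv_{k-1}-c^Tv_k)/n_k$ belongs to $R$, and $\omega_k=\rho\,n_k/\Delta_k$. By \eqref{eq:product} and \eqref{eq:small}, we have $n_k/M\le\Delta_k\le\Phi_k\le2d\,n_k$. This gives the range of $\omega_k$.
\end{proof}

\section{Termination and Number of Pivots}

The right-hand side of \eqref{eq:key} is of order $1/M$. If a phase lasted for $M$ iterations, however, each of the two factors on the left would typically be of order $1/M$, up to factors polynomial in $d$ and $\log M$. The next lemma turns this into a bound on the length of a phase.

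\begin{lemma}\label{lem:phase}
There is an absolute constant $A$ such that, for $M=\lceil A\,d^7\log_2^6d\rceil$, every phase has at most $M$ iterations. For integral data, the same holds for $M=\lceil A\,d^2L^2\rceil$.
\end{lemma}

\begin{proof}
Suppose that iterations $1,\dots,M$ all perform a pivot and that $\Phi_M<\frac12$. Let $I$ be the set of opening iterations among them.

By Lemma~\ref{lem:vertex}(a), an iteration outside $I$ increases the number of tight indices by at least one. An iteration $k\in I$ decreases it by at most $a_k$. Since this number stays between $0$ and $d$, we have $M-|I|\le d+\sum_{k\in I}a_k$. Using $|I|\le\sum_{k\in I}a_k$ and $M\ge2d$, we get
\begin{equation}\label{eq:many}
\sum_{k\in I}a_k\ge\frac M4 .
\end{equation}

Let $\alpha_k$ and $\beta_k$ denote the two factors on the left of \eqref{eq:key}. Let $\nu_\Phi$ and $\nu_\omega$ be the numbers of scales of $\{\Phi_k:k\in I\}$ and $\{\omega_k:k\in I\}$. We claim that
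\begin{equation}\label{eq:sums}
\sum_{k\in I}\alpha_k\le2\nu_\Phi\qquad\text{and}\qquad\sum_{k\in I}\beta_k\le2\nu_\omega .
\end{equation}
To see this, consider the iterations $k\in I$ with $\Phi_k\in[2^j,2^{j+1})$. The first of them has $\alpha_k\le1$. For each later one, $\Phi_{k-1}$ lies in the same interval by monotonicity. Their increments $\Delta_k$ thus sum to at most $2^j$, and their values $\alpha_k=\Delta_k/\Phi_k$ sum to at most $1$. The same argument applies to the non-increasing sequence $\omega_k$ and to $\beta_k=(\omega_{k-1}-\omega_k)/\omega_{k-1}$.

We now combine \eqref{eq:many}, the bound $a_k\le d$, inequality \eqref{eq:key}, the Cauchy--Schwarz inequality, and \eqref{eq:sums}:
\[
\frac M4\le\sqrt d\sum_{k\in I}\sqrt{a_k}\le d\sqrt{2M}\sum_{k\in I}\sqrt{\alpha_k\beta_k}\le d\sqrt{8M\,\nu_\Phi\nu_\omega}.
\]
Therefore,
\begin{equation}\label{eq:M}
M\le128\,d^2\,\nu_\Phi\,\nu_\omega .
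\end{equation}
By Lemma~\ref{lem:key}, Lemma~\ref{lem:scales}, and \eqref{eq:thicken},
\[
\nu_\Phi=\Oh(d^2\log^3d)\qquad\text{and}\qquad\nu_\omega=\Oh(d^3\log^2d\,\log(dM)).
\]
So \eqref{eq:M} yields $M=\Oh(d^7\log^5d\,\log(dM))$. For integral data, we have $\nu_\Phi=\Oh(L)$ and $\nu_\omega=\Oh(L+\log M)$, so \eqref{eq:M} yields $M=\Oh(d^2L(L+\log M))$. The hidden constants do not depend on $A$. In both cases, we obtain a contradiction if $A$ is sufficiently large.
\end{proof}

Our first main result now follows by counting the phases.

\begin{theorem}\label{thm:one}
Let $P\subseteq\R^d$ be a 0/1 polytope, and let $b,c\in\R^d$ and $B\in\R$ be arbitrary. Starting from any vertex of $Q=\{x\in P:b^Tx\le B\}$, the rule reaches an optimal vertex of \eqref{eq:lp} along an improving path with $\Oh(d^{11}\log^8d)$ edges. For integral data, the second choice of $M$ in Lemma~\ref{lem:phase} gives a path with $\Oh(d^3\log^3(d\,\mathcal{BC}))$ edges.
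\end{theorem}

\begin{proof}
By Lemma~\ref{lem:phase}, a phase performs at most $d+M$ pivots, and Lemma~\ref{lem:gap} applies to every phase in which the method does not stop. Any $4d+1$ consecutive phases of this kind reduce the gap to less than half of its value. Hence, for each scale of $G$, at most $4d+1$ phases start with a gap of that scale. A phase that starts with gap zero stops at once. The total number of pivots is thus at most $(4d+1)\,\nu(G)\,(d+M)$. Both bounds follow from Lemmas~\ref{lem:scales} and~\ref{lem:phase}.
\end{proof}

The bound $\Oh(d^{11}\log^8d)$ also holds if the budget must be met with equality. The feasible region is then a face of $Q$. After adding a large multiple of $B-b^Tx$ to the objective, no improving path leaves this face.

For budget-constrained minimum cost flows with unit capacities, Theorem~\ref{thm:one} gives a strongly polynomial number of non-degenerate pivots. For general capacities, the same proof replaces the linear dependence on the usage fees in the bound of Holzhauser et al.\ (2016) by a polylogarithmic one.

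\begin{corollary}\label{cor:flow}
Consider a budget-constrained minimum cost circulation problem with $m\ge2$ edges, integral data, and capacities $u_e\in\{1,\dots,\mathcal U\}$. From any basic feasible flow, an optimum can be reached by $\Oh(m^3\,\mathcal U\log^3(m\,\mathcal{CUB}))$ non-degenerate pivots.
\end{corollary}

\begin{proof}
Use the slacks $x_e$ and $u_e-x_e$, with $d=m$ and $L=\log_2(m\,\mathcal{CUB})$. The tight indices of a vertex determine the smallest face of the circulation polytope that contains it, so Lemma~\ref{lem:vertex}(a) holds. Each vertex is an integral circulation plus $t$ units of flow on one cycle, where $|t|\le\frac12$ and $t$ has a denominator of at most $m\mathcal B$. This gives Lemma~\ref{lem:vertex}(b) and the statement for integral data in Lemma~\ref{lem:scales}. The slacks now sum to at most $m\,\mathcal U$, so $4d+1$ becomes $4m\,\mathcal U+1$ in Lemma~\ref{lem:gap}. Nothing else changes.
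\end{proof}

If the objective is used to represent a second budget, we obtain a diameter bound.

\begin{corollary}\label{cor:diam}
The intersection of a 0/1 polytope in $\R^d$ with two halfspaces has diameter $\Oh(d^{11}\log^8d)$.
\end{corollary}

\begin{proof}
Let $Q':=\{x\in Q:b'^Tx\le B'\}$. Choose $c$ close to $b'$ so that the vertices of $Q$ have distinct costs and $b'^Tv<b'^Tv'$ implies $c^Tv<c^Tv'$ for all vertices $v,v'$ of $Q$. Every vertex of $Q'$ is a vertex of $Q$ or is adjacent in $Q'$ to one. From there, Theorem~\ref{thm:one} gives an improving path in $Q$ to the unique minimizer of $c^Tx$. The value $b'^Tx$ never increases along this path, so all of its edges are edges of $Q'$. Joining two such paths proves the claim.
\end{proof}

With Naddef's bound in place of Theorem~\ref{thm:one}, the same argument gives the diameter bound $2d+2$ for one budget in Table~\ref{tab}.

\section{Two Budget Constraints}

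We now show that Theorem~\ref{thm:one} cannot be extended to two budgets. We first build a cone whose cross-section behaves like a discrete parabola with exponentially many vertices. We then cut this cross-section out of a 0/1 polytope.

Let $r\ge2$ and $N:=2^r-1$. For $t\in\{0,\dots,N\}$, let $z_t\in\{0,1\}^{3r+1}$ consist of a one, the $r$ binary digits of $t$, and the $2r$ binary digits of $t^2$. Define $g_t\in\{0,1\}^{6r+2}$ by
\[
g_t:=(z_t,0)\text{ for even }t,\qquad g_t:=(0,z_t)\text{ for odd }t .
\]
There are linear functions $\ell_0,\ell_1,\ell_2$ with integral coefficients such that $\ell_0(g_t)=1$, $\ell_1(g_t)=t$, and $\ell_2(g_t)=t^2$. For $0\le t\le N-3$, let
\[
X_t:=g_t+g_{t+3}\qquad\text{and}\qquad Y_t:=g_{t+1}+g_{t+2}.
\]
Both are 0/1 vectors, since their summands have indices of different parity. The functions $\ell_0$ and $\ell_1$ vanish on $X_t-Y_t$, and $\ell_2(X_t-Y_t)=4$.

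Let $D:=12r+5$, and let $K\subseteq\R^D$ be the cone generated by the vectors
\[
p_t:=(g_t,0,0),\qquad e_t^+:=(X_t,Y_t,1),\qquad e_t^-:=-(Y_t,Y_t,1).
\]
Each generator is a 0/1 vector or the negative of one. For $w=(x,x',\zeta)\in\R^D$, put
\[
f_i(w):=\ell_i(x-x')\quad(i=0,1,2),\qquad h(w):=f_0(w)+f_2(w)-2\zeta .
\]
The values on the generators are
\[
\begin{array}{c|ccc}
&f_0&f_1&h\\\hline
p_t&1&t&t^2+1\\
e_t^\pm&0&0&2
\end{array}
\]
Since $h\ge1$ on all generators, $W:=\{w\in K:h(w)=1\}$ is a polytope. Its vertices are among the points $\hat p_t:=p_t/(t^2+1)$ and $e_t^\pm/2$.

\begin{lemma}\label{lem:cone}
The points $\hat p_0$ and $\hat p_N$ are vertices of $W$, and each of them has a neighbor on which $f_0$ vanishes. If $\hat p_t$ and $\hat p_{t'}$ are adjacent vertices of $W$, then $|t-t'|\le2$.
\end{lemma}

\begin{proof}
The functions $f_1$ and $Nf_0-f_1$ are non-negative on $W$. The faces on which they vanish are the convex hulls of all points $e_t^\pm/2$ together with $\hat p_0$ and with $\hat p_N$, respectively. In each face, this additional point is the only listed point with $f_0>0$. It is therefore a vertex, and all its neighbors in the face have $f_0=0$.

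Now let $t'\ge t+3$. Since $X_i-Y_i=(g_{i+3}-g_{i+1})-(g_{i+2}-g_i)$, telescoping gives
\[
p_t+p_{t'}=p_{t+2}+p_{t'-2}+\sum_{i=t}^{t'-3}(e_i^++e_i^-).
\]
Every face of $K$ that contains $p_t$ and $p_{t'}$ thus contains $e_t^+$. The last coordinate shows that $e_t^+$ is not in the span of $p_t$ and $p_{t'}$. Hence, $\hat p_t$ and $\hat p_{t'}$ do not span an edge of $W$.
\end{proof}

\begin{theorem}\label{thm:two}
For every $r\ge2$ and $d=12r+6$, there are a 0/1 polytope in $\R^d$, two budget constraints with non-negative usage fees, a cost vector, and a feasible vertex from which every improving path to an optimum has at least $2^{r-1}$ edges. All costs, usage fees, and budgets are integers with $\Oh(d)$ bits.
\end{theorem}

\begin{proof}
First consider maximizing $f_0$ over $W$, starting at $\hat p_N$. Since $f_0(\hat p_t)=1/(t^2+1)$, the unique optimum is $\hat p_0$. An improving path never visits a vertex with $f_0=0$, so it uses only vertices of the form $\hat p_t$. By Lemma~\ref{lem:cone}, it has at least $\lceil N/2\rceil=2^{r-1}$ edges.

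Next, let $\one$ be the all-ones vector in $\R^D$, and define the 0/1 polytopes
\[
P_0:=\conv\big(\{0\}\cup\{p_t\}_t\cup\{e_t^+\}_t\big),\qquad P_1:=\conv\big(\{\one\}\cup\{\one+e_t^-\}_t\big).
\]
Clearly, $P_0+P_1-\one\subseteq K$. Conversely, a point of $W$ is a non-negative combination of the generators. Its coefficients sum to at most one, because $h\ge1$ on each generator. Hence, $W\subseteq P_0+P_1-\one$, and so
\begin{equation}\label{eq:W}
W=\{w\in P_0+P_1-\one:h(w)=1\}.
\end{equation}
Let $P:=\conv((\{0\}\times P_0)\cup(\{1\}\times P_1))\subseteq\R^{d}$, with points written as $(x_0,x)$. Its section at $x_0=\frac12$ is $\frac12(P_0+P_1)$. We impose the two budget constraints
\[
2x_0\le1\qquad\text{and}\qquad h(2x-\one)\le1 .
\]
By \eqref{eq:W}, the map $(x_0,x)\mapsto2x-\one$ is an affine isomorphism from the face $F$ on which both constraints are tight onto $W$.

We minimize $-f_0(x)+\Lambda\,\sigma(x_0,x)$, where $\sigma$ is the sum of the unused amounts of the two budgets. For large $\Lambda$, every feasible vertex outside $F$ is more expensive than every point of $F$. Improving paths that start in $F$ then stay in $F$, and the first paragraph applies.

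Every feasible vertex lies in a face of $P$ of dimension at most two, and the budget constraints have integral coefficients of size $2^{\Oh(r)}$. By Cramer's rule, positive values of $\sigma$ at vertices are at least $2^{-\Oh(r)}$. An integer $\Lambda=2^{\Oh(r)}$ therefore suffices. Finally, the two constraints involve disjoint sets of variables. Replacing $x_j$ by $1-x_j$ wherever its coefficient is negative makes all usage fees non-negative.
\end{proof}

The first budget in this construction only cuts out the half-integral polytope $\frac12(P_0+P_1)$. Theorem~\ref{thm:one} thus also fails for a single budget if 0/1 polytopes are replaced by half-integral ones. Note that the lower bound is exponential in the dimension and does not contradict the polynomial Hirsch conjecture. Indeed, by the quasi-polynomial bound of Kalai (1992), the polytopes $P$ must have superpolynomially many facets.

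One further cut makes all paths long, whether they are improving or not.

\begin{corollary}\label{cor:three}
The intersection of a 0/1 polytope in $\R^d$ with three hyperplanes, and hence with four halfspaces, can have diameter $2^{\Omega(d)}$.
\end{corollary}

\begin{proof}
Let $W':=\{w\in W:f_0(w)=\delta\}$ with $0<\delta<1/(N^2+1)$. By the proof of Theorem~\ref{thm:two}, $W'$ is affinely isomorphic to the intersection of $P$ with three hyperplanes. Each vertex of $W'$ lies on an edge of $W$ that joins some $\hat p_t$ to a vertex with $f_0=0$. We give it the label $t$. By Lemma~\ref{lem:cone}, the labels $0$ and $N$ occur.

Adjacent vertices of $W'$ lie in a common two-dimensional face of $W$. This polygon has at most $27$ vertices, since a three-dimensional subspace contains at most $3^3$ vectors of $\{0,\pm1\}^D$. Its vertices with $f_0>\delta$ form a path. By Lemma~\ref{lem:cone}, the two labels thus differ by at most $52$, so the diameter of $W'$ is at least $N/52$.

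Finally, three affine equations $s_1=s_2=s_3=0$ are equivalent to the four inequalities $s_1\le0$, $s_2\le0$, $s_3\le0$, and $s_1+s_2+s_3\ge0$.
\end{proof}

\section{Conclusion and Future Work}

We have shown that short simplex paths on 0/1 polytopes survive exactly one budget constraint. With one budget, a vertex is determined by its tight cube facets and has only one small slack value. These two properties allow a shadow vertex rule with slowly rising penalties to finish after a strongly polynomial number of pivots. With two budgets, exponentially long improving paths can be unavoidable.

Several questions remain. The exponent in Theorem~\ref{thm:one} is presumably far from optimal, and we know no superlinear lower bound for one budget. The diameter for three budgets is the only entry of Table~\ref{tab} that we could not classify. It would also be useful to combine our rule with the recent techniques against degenerate pivots. Finally, one may ask which natural 0/1 polytopes, such as matching or matroid intersection polytopes, keep short improving paths under every fixed number of budgets.

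\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Berger, A., Bonifaci, V., Grandoni, F., Sch\"afer, G., 2011. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. Mathematical Programming 128.
\item Black, A.E., 2026. Monotone diameters of lattice polytopes. arXiv:2609.08647.
\item Black, A.E., De Loera, J.A., Kafer, S., Sanit\`a, L., 2021. On the simplex method for 0/1 polytopes. arXiv:2111.14050.
\item Black, A.E., Kafer, S., Sanit\`a, L., 2026. Escaping degeneracy by following shadow edges. arXiv:2610.12130.
\item Black, A.E., Steiner, R., 2026. Finding short paths on simple polytopes. arXiv:2603.05482.
\item Borgwardt, S., De Loera, J.A., Finhold, E., 2018. The diameters of network-flow polytopes satisfy the Hirsch conjecture. Mathematical Programming 171.
\item \c{C}al{\i}\c{s}kan, C., 2011. A specialized network simplex algorithm for the constrained maximum flow problem. European Journal of Operational Research 210.
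\item Dadush, D., H\"ahnle, N., 2016. On the shadow simplex method for curved polyhedra. Discrete \& Computational Geometry 56.
\item De Loera, J.A., Kafer, S., Sanit\`a, L., 2022. Pivot rules for circuit-augmentation algorithms in linear optimization. SIAM Journal on Optimization 32.
\item De Loera, J.A., Kim, E.D., 2013. Combinatorics and geometry of transportation polytopes: An update. arXiv:1307.0124.
\item Gass, S., Saaty, T., 1955. The computational algorithm for the parametric objective function. Naval Research Logistics Quarterly 2.
\item Glover, F., Karney, D., Klingman, D., Russell, R., 1978. Solving singly constrained transshipment problems. Transportation Science 12.
\item Grandoni, F., Ravi, R., Singh, M., Zenklusen, R., 2014. New approaches to multi-objective optimization. Mathematical Programming 146.
\item Holzhauser, M., Krumke, S.O., Thielen, C., 2016. A network simplex method for the budget-constrained minimum cost flow problem. arXiv:1607.02284.
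\item Kalai, G., 1992. Upper bounds for the diameter and height of graphs of convex polyhedra. Discrete \& Computational Geometry 8.
\item Kitahara, T., Mizuno, S., 2013. A bound for the number of different basic solutions generated by the simplex method. Mathematical Programming 137.
\item Kleinschmidt, P., Onn, S., 1992. On the diameter of convex polytopes. Discrete Mathematics 102.
\item Naddef, D., 1989. The Hirsch conjecture is true for (0,1)-polytopes. Mathematical Programming 45.
\item Radzik, T., 1992. Newton's method for fractional combinatorial optimization. In: Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science.
\item Ravi, R., Goemans, M.X., 1996. The constrained minimum spanning tree problem. In: Proceedings of the 5th Scandinavian Workshop on Algorithm Theory.
\item Sanit\`a, L., 2026. Polynomial sequences of Simplex pivots on 0/1-polytopes. arXiv:2611.26830.
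\item Schulz, A.S., Weismantel, R., 2002. The complexity of generic primal algorithms for solving general integer programs. Mathematics of Operations Research 27.
\item Todd, M.J., 1980. The monotonic bounded Hirsch conjecture is false for dimension at least 4. Mathematics of Operations Research 5.
\end{list}

\end{document}
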